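# Cold Starts for Down-Up Walks on Fractionally Log-Concave Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Entropic independence shows that the down-up walk on an $\alpha$-fractionally log-concave distribution over $k$-sets mixes in $\tilde O(k^{1/\alpha})$ steps, provided the starting set is not too unlikely. For log-concave distributions this proviso is known to be unnecessary. We ask whether it can be removed in general, and find that the answer changes with $\alpha$. For $\alpha>1/2$ the bound holds from every start. For $\alpha\le 1/3$ the walk can need $e^{\Omega(k)}$ steps, despite its inverse-polynomial modified log-Sobolev constant. For a smaller constant $\alpha$, this happens even for spin systems with a bounded alphabet and updates of linear size.

The slowdown comes from choosing the updated blocks independently. We give a recursive schedule of bounded-size updates, oblivious to the distribution, that mixes from every start in $\tilde O(k^{1+5/\alpha})$ steps. We also prove weight-independent polynomial mixing of the ordinary walk for monomer distributions and nonsymmetric determinantal point processes.

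## 1 Introduction

Consider a probability distribution $\mu$ on $\binom{[n]}{k}$, with $n\ge3$, and its generating polynomial $g_\mu(z)=\sum_S\mu(S)\prod_{i\in S}z_i$. Following [AASV21], $\mu$ is *$\alpha$-fractionally log-concave* ($\alpha$-FLC), for $\alpha\in(0,1]$, if $\log g_\mu(z_1^\alpha,\dots,z_n^\alpha)$ is concave on the positive orthant.

**Definition 1 (Down-up walk).** A step of the $k\leftrightarrow k-r$ walk drops $r$ uniformly random elements of the current set. It then draws a superset of the retained elements with probability proportional to $\mu$. We write $t_{\rm mix}(\mu,r)$ for the time needed to come within total variation distance $1/4$ of $\mu$ from the worst start in its support.

Anari, Jain, Koehler, Pham and Vuong [AJKPV21, Theorem 5] proved entropy contraction for this walk. For $\alpha$-FLC $\mu$ and $r\ge\lceil1/\alpha\rceil$, their theorem gives
$$t_{\rm mix}(\mu,r)=O_\alpha\big(k^{1/\alpha}\log\log(3/\mu_{\min})\big),\tag{1}$$
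where $\mu_{\min}$ is the least nonzero probability. Fractional log-concavity is invariant under external fields, so it does not control $\mu_{\min}$. Accordingly, their Corollaries 8 and 10 assume a good starting point. We study whether the weights really belong in (1).

**Prior work on arbitrary starts.** For $\alpha=1$, (1) is due to [CGM19], and [ALOVV21] improved it to $O(k\log k)$ using an approximate exchange property. The same property removes the dependence on the external field for Ising models in [AJKPV21, Section 5]. Other entropy bounds, including the recent ones in [JPV26, DF27], are parametrized by a lower bound on marginals.

**Prior work on local search.** When the weights are extreme, the walk becomes a randomized local search. Anari and Vuong [AV22] showed that local optima of FLC distributions are approximately global. This does not bound the length of the search. In the related setting of the simplex method, random improving moves can take superpolynomial time [FHZ11].

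**This work.** Our main result is that the answer changes between $\alpha=1/2$ and $\alpha=1/3$.

**Theorem 2.**

(a) If $\mu$ is $\alpha$-FLC with $\alpha>1/2$, then for every $r\ge1$,
$$t_{\rm mix}(\mu,r)=O_\alpha\big(k^{1/\alpha}(\log k+\log\log n)\big).$$

(b) For every $r\ge1$ there is $c>0$ such that, for all large $k$ divisible by $3$, some $1/3$-FLC distribution with $\log\log n=O(k)$ has $t_{\rm mix}(\mu,r)\ge e^{ck}$.

The example in (b) is a monomer-dimer model on a forest with three cardinality constraints. Its ground set is large. With a smaller $\alpha$, we can take $n=O(k)$.

**Theorem 3.** There are absolute constants $\alpha_0,c>0$ and $q$ with the following property. For infinitely many $k$, some distribution on $[q]^k$, viewed as a distribution on $k$-subsets of $[k]\times[q]$, is $\alpha_0$-FLC and has $t_{\rm mix}(\mu,r)\ge e^{ck}$ for all $1\le r\le ck$.

For $r=\lfloor ck\rfloor$, every step of this slow walk contracts relative entropy by a constant factor. By (1), any such example must have $\log\log(1/\mu_{\min})=e^{\Omega(k)}$.Changing the order of the updates removes the obstruction. Place the elements in $k$ slots. To *update* a set of slots is to resample their contents conditionally on the remaining elements.

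**Theorem 4.** There is a random sequence of $O_\alpha(k^{1+5/\alpha}+k^{1/\alpha}\log\log n)$ sets of slots, each of size less than $5/\alpha$, whose law depends only on $n,k,\alpha$, with the following property. For every $\alpha$-FLC $\mu$ and every start in its support, updating these sets in order produces a law within total variation distance $1/4$ of $\mu$.

Thus an oblivious scan can be exponentially faster than the uniformly random scan. Known comparisons of scan orders [HDMR16, GM24] lose factors of $\log(1/\mu_{\min})$ at the level of mixing times.

### 1.1 Application: monomers and determinantal point processes

The ordinary walk is fast when the weights are polynomials in few parameters.

**Theorem 5.** Let $\mu$ be $\alpha$-FLC and $r\ge\lfloor1/\alpha\rfloor$. Suppose $\mu(S)\propto p_S(\theta)$ for some $\theta\in\mathbb R^N$. Suppose each $p_S$ has degree at most $d$ and integer coefficients whose absolute values sum to at most $2^d$. Then
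$$t_{\rm mix}(\mu,r)=O_\alpha\big(k^{1/\alpha}(N^2\log(2Nd)+\log k+\log\log n)\big).$$

Monomer distributions of $k$-vertex graphs and nonsymmetric determinantal point processes on $k$ items are $1/2$-FLC [AASV21]. Both satisfy the hypothesis with $N=d=k^2$ and $n=2k$.

**Corollary 6.** For both families, the 2-site Glauber dynamics mixes in $O(k^6\log k)$ steps from every start, for all weights.

We do not determine whether a weight-independent polynomial bound holds for *all* $\alpha$-FLC distributions when $1/3<\alpha\le1/2$.

### 1.2 Techniques

Both lower bounds use a long hierarchy of penalties. The best local repair of one penalty incurs the next, much smaller one. The energy therefore falls geometrically, as entropy contraction demands, while the state stays far from the optimum.

In Theorem 2(b), the repairs form a supercritical branching process, and fractional log-concavity comes from real stability. In Theorem 3, the walk chases the words of a code. Only boundedly many penalties are visible on the subcube spanned by two samples, which lets us bound covariances. Using many nearly disjoint constraints in this way is inspired by the matroids of Balcan and Harvey [BH18].

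For the upper bounds, it suffices to reach a set whose log-weight is within a singly exponential amount of the maximum. Theorem 2(a) adapts the greedy argument of [ALOVV21]. Theorem 4 simulates large block updates recursively, as in [CF24], but measures distance to near-optimal sets and needs no coupling hypothesis. Theorem 5 counts the scales at which weights occur. It is a polynomial analogue of a lemma of Goemans for linear objectives (see [Rad92]).

### 1.3 Organization

Section 2 gathers consequences of entropic independence. Sections 3 and 4 prove the two parts of Theorem 2. Sections 5, 6 and 7 prove Theorems 3, 4 and 5.

## 2 Preliminaries

### 2.1 Fractional log-concavity

For $\lambda\in\mathbb R_{>0}^n$, let $(\lambda*\mu)(S)\propto\mu(S)\prod_{i\in S}\lambda_i$. The *link* of $T$ is the law of $S\setminus T$ given $T\subseteq S$. External fields and links preserve $\alpha$-FLC. A Hessian computation [AASV21] shows that $\mu$ is $\alpha$-FLC if and only if
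$$\operatorname{Var}_{\lambda*\mu}\Big[\sum_{i\in S}a_i\Big]\le\frac1\alpha\sum_ia_i^2\,\mathbb P_{\lambda*\mu}[i\in S]\quad\text{for all }\lambda\text{ and }a.\tag{2}$$

### 2.2 Entropy contraction and gaps

Let $\mu$ be $\alpha$-FLC, and put
$$r_0=\lfloor1/\alpha\rfloor,\qquad \kappa=\prod_{j=r_0+1}^k\Big(1-\frac1{\alpha j}\Big)=\Omega_\alpha(k^{-1/\alpha}),\qquad H=k\log n.$$
We may assume $k>r_0$. Given $\nu$, let $\mathcal E_j$ be the expected relative entropy of the link of $T$ in $\nu$ with respect to its link in $\mu$, where $T$ is a uniform $(k-j)$-subset of a sample from $\nu$. Entropic independence of the links [AJKPV21, Theorem 4] says that $\mathcal E_j-\mathcal E_{j-1}\le\mathcal E_j/(\alpha j)$. Hence
$$\mathcal E_{r_0}\ge\kappa\,\mathcal D_{\rm KL}(\nu\,\|\,\mu).\tag{3}$$
So each step with $r\ge r_0$ multiplies relative entropy by at most $1-\kappa$.

Write $w=\log\mu$, and call $\Delta(S)=\max w-w(S)$ the *gap* of $S$. Then $\Delta(S)\le\log(1/\mu(S))\le\Delta(S)+H$. The distance between two sets is $|S\setminus S'|$.

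**Lemma 7.** The following hold for $\mu$, and with the same $\kappa,H$ for its links under any external field.

(i) For $r\ge r_0$, the walk from $S_0$ satisfies $\mathbb E\Delta(S_t)\le(1-\kappa)^t(\Delta(S_0)+H)+H$. It is within $1/20$ of $\mu$ once $t\ge\kappa^{-1}\log(200(\Delta(S_0)+H))$.

(ii) If $w(S')\le w(S)+g$ for all $S'$ within distance $r_0$ of $S$, then $\Delta(S)\le(g+H)/\kappa$.

(iii) A sample has gap greater than $G$ with probability at most $e^{H-G}$.

*Proof.* For (i), $\mathbb E_\nu\log(1/\mu)\le\mathcal D_{\rm KL}(\nu\|\mu)+H$. Apply entropy contraction, and then Pinsker's inequality. Part (ii), a variant of the result of [AV22], is (3) for the point mass at $S$, for which $\mathcal E_{r_0}\le g+H$. Part (iii) is a union bound. ∎

## 3 Fast mixing for $\alpha>1/2$

*Proof of Theorem 2(a).* Here $r_0=1$. Put $E=10H/\kappa$. For $i\in S$, let $g_i(S)=\max_jw(S-i+j)-w(S)$, where $j=i$ is allowed. Apply the field $e^{g_i(S)}$ to each $i\in S$. This makes $S$ a local maximum, so Lemma 7(ii) gives
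$$w(Y)\le w(S)+\sum_{i\in S\setminus Y}g_i(S)+E\qquad\text{for all }Y.\tag{4}$$

First let $S'=S-a+b$, where $b$ is a best replacement for $a$. Then $g_b(S')=0$. For $i\in S-a$, applying (4) to $Y=S'-i+j$ and using $w(S')=w(S)+g_a(S)$ shows that $g_i(S')\le g_i(S)+E$.

Now consider a step $S\to S'$ that retains $T$, and suppose $S'$ has gap at most $E$ in the link of $T$. Then $g_i(S')\le E$ for $i\in S'\setminus T$.

To handle $i\in T$, form $S''$ from $S$ by giving each element of $S\setminus T$ its best replacement in turn. By the first case, $g_i(S'')\le g_i(S)+kE$ for $i\in T$, and $g_b(S'')\le kE$ for $b\in S''\setminus T$. Also $w(S'')\le w(S')+E$. Applying (4) at $S''$ to $Y=S'-i+j$ gives
$$g_i(S')\le g_i(S)+(k^2+2)E\qquad(i\in T).$$

Run the walk for $t=\lceil k\log(20k)\rceil$ steps. With probability at least $9/10$, every initial element is dropped at some point and, by Lemma 7(iii), every step meets the gap condition. In that case all $g_i(S_t)\le t(k^2+2)E$, and (4) gives $\Delta(S_t)=O_\alpha(k^8H)$. Lemma 7(i) finishes the proof. ∎

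## 4 Slow mixing for $\alpha=1/3$

Let $k=3m$, and let $\tau$ be a time horizon. The ground set has three classes $V_0,V_1,V_2$, each containing $m$ *idle* elements. The other elements are the *nodes* of a forest of depth $\tau$ with $m$ roots in $V_0$. With $D=101k^2\tau$, nodes of depth less than $\tau$ have the following children.

- A node in $V_1\cup V_2$ has $D$ *favored* children in $V_0$.
- A node in $V_0$ whose parent is in $V_j$ has $D$ *spare* children in $V_j$ and $D$ *favored* children in $V_{3-j}$. For roots, take $j=1$.

A *plan* consists of a set $S$ with $m$ elements in each class and a matching of forest edges within $S$. Its cost is the sum of the following contributions from nodes of depth $t$:

| State of the node | Cost |
|---|---|
| unmatched | $M^{3(\tau-t)+3}$ |
| matched to a spare child | $M^{3(\tau-t)+2}$ |
| matched to a favored child | $M^{3(\tau-t)+1}$ |
| matched to its parent | $0$ |

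Idle elements are free. Let $\mu(S)$ be proportional to the sum of $e^{-\text{cost}}$ over plans on $S$.

**Proposition 8.** For every $M>0$, the distribution $\mu$ is $1/3$-FLC.

The proof is in Section 4.1.

*Proof of Theorem 2(b).* Start from the $m$ roots together with $2m$ idle elements. As $M\to\infty$, $\mu$ concentrates on the all-idle set. So it suffices to show that nodes survive for $\tau=\lceil e^{ck}\rceil$ steps with probability at least $0.9$.

**The limiting walk.** As $M\to\infty$, each step chooses uniformly among the cheapest plans containing the retained elements. Since $\tau$ is finite, we may analyze this limit and then take $M$ large. The limit has three properties.

1. *Every inserted node is matched to its parent, which is a retained node.* A node not matched to its parent could be replaced by an idle element, lowering the cost even if a child becomes unmatched. In particular, depth grows by at most one per step.
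2. *No node ever has two favored children in $S$.* If one of the two is newly inserted, replace it by an idle element and match the parent to the other. This lowers the cost.
3. *No inserted node has a child in $S$, except with probability at most $k^2/(D-k)$ per step.* Given the rest of the plan, an inserted child of a given node is uniform among at least $D-k$ siblings. At most $k$ of them have a child in $S$.

At a total cost of $1/100$ in probability, we condition each resampling on property 3.

The favored edges within $S$ split its nodes into downward paths, which we call *runs*. Call $S$ *settled* if every run has an even number of nodes. Let $W$ be the number of nodes in $S$, and let $Y$ be the number of runs whose top is in $V_1\cup V_2$. Put
$$\Psi=W+\eta Y,\qquad\eta=4^{-r}/8.$$
A step changes $\Psi$ by at most $2r$. By property 3, insertions never decrease $Y$.

Call a step *clean* if it drops only idle elements. If $S$ is unsettled, its cheapest plan has a node that is unmatched or matched to a spare child. Giving that node a favored child lowers the cost. So there is a *helpful* class: any clean step that drops an element of this class increases $W$.

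**Drift.** Choose $J$ with $(3/4)^J\le\eta/8$, and then choose $\varepsilon>0$ small in terms of $r$. Divide time into epochs. An epoch lasts $J+1$ steps if it starts at a settled set with an unclean step, and one step otherwise.

We claim that an epoch starting with $\varepsilon k/4\le\Psi\le\varepsilon k$ increases $\Psi$ in expectation by a positive constant depending only on $r$. Such an epoch starts with $W\ge\varepsilon k/8$, and has $W\le2\varepsilon k$ throughout. In particular, each class holds more than a quarter of the idle elements of $S$.

If $S$ is unsettled, the drift is at least $1/5-O_r(\varepsilon)$. Suppose $S$ is settled. A clean first step loses nothing. Epochs in which two or more nodes are dropped have probability $O_r(\varepsilon^2)$. With probability at least $\varepsilon/16$, the first step drops exactly one node $u$, which is uniform among the nodes. So it suffices to show an expected gain of $\eta/8$ in this case, with the next $J$ blocks drawn from the idle elements.

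Dropping $u$ leaves an odd number of nodes, so the set is unsettled until a node is inserted. Hence $W$ regains its initial value except with probability $(3/4)^J$. Dropping $u$ lowers $Y$ only if $u$ is one of the $Y$ tops in $V_1\cup V_2$, and then by one. Two kinds of nodes give a gain.

- *Type I: $u\in V_0$, and the top of its run is in $V_0$.* The favored child of $u$ becomes a top, so $Y$ increases by one.
- *Type II: the top of the run of $u$ is in $V_1\cup V_2$, and $u$ is in the same class as the parent of the run's last node $v\in V_0$.* Dropping $u$ leaves an odd run ending at $v$. With probability at least $4^{-r}$, the whole first block lies in the class of $u$.

  In that case, the retained nodes in $V_0$ outnumber the other retained nodes, so one of them is unmatched in any matching. A child from either class lowers its cost, so the first step inserts a node. That node is not a favored child of $v$, so the set remains unsettled. The next step inserts another node with probability at least $1/4$. Thus $W$ gains at least one with probability at least $2\eta$.

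Let $n_{\rm I},n_{\rm II}$ count the nodes of each type. Along a run, the nodes outside $V_0$ alternate between $V_1$ and $V_2$. Therefore $n_{\rm I}+n_{\rm II}\ge W/4$ and $n_{\rm II}\ge Y$. The expected gain is at least
$$\frac{\eta n_{\rm I}+2\eta n_{\rm II}-\eta Y}{W}-(3/4)^J\ge\frac\eta8,$$
which proves the claim.

Epochs have bounded increments. So for a small constant $\beta>0$, the process $e^{-\beta\Psi}$ is a supermartingale while $\Psi\in[\varepsilon k/4,\varepsilon k]$. Each entry to this interval from above therefore exits below with probability $e^{-\Omega_r(k)}$. Initially $\Psi=m$. A union bound over at most $\tau$ entries completes the proof for small $c$. Finally, $n\le k(2D)^{\tau+1}$, so $\log\log n=O(k)$. ∎

### 4.1 Fractional log-concavity of the forest model

A polynomial is *stable* if it does not vanish when all its variables lie in the open upper half-plane. We use two standard facts (see [COSW04, BB09, AOV18]).

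- Products, positive scalings of variables, identification of variables, differentiation, setting a variable to $0$, and taking the multiaffine part preserve stability or give zero.
- A homogeneous stable polynomial with nonnegative coefficients is log-concave on the positive orthant.

*Proof of Proposition 8.* Without the cardinality constraints, the generating polynomial is the multiaffine part of
$$\prod_v\big(1+e^{-\text{cost}(v)}z_v\big)\prod_{uv}\big(1+e^{-\text{cost}(uv)}z_uz_v\big),$$
where $\text{cost}(v)$ is the cost of leaving $v$ unmatched. Every edge has exactly one end in $V_0$. After negating the variables of $V_0$, every factor has the form $1\pm az$ or $1-azz'$ with $a>0$, and is stable.

Fix $\lambda$ and a class $V_j$. Scale the variables by $\lambda$. In each of the other two classes, identify all variables and extract the coefficient of degree $m$. In the remaining variables, we must also select degree $m$. To do so, use the following homogeneous version of the polynomial.

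Give each $v$ a private auxiliary neighbor $v'$ on the opposite side of the bipartition, and replace its unary factor by the edge factor for $vv'$. The multiaffine part is again stable after negating one side. Replacing each variable $z$ on that side by $-1/z$ and clearing denominators preserves stability. Up to sign, the result is a homogeneous polynomial $P$ with nonnegative coefficients. It records the covered vertices on the side of $V_j$, which we take to be the uninverted side, and the uncovered vertices on the other.

Now perform the scaling and the two extractions in $P$, using degree $|V_i|-m$ for an inverted class. Identify all auxiliary variables as well. By homogeneity, extracting the appropriate power of this last variable selects degree $m$ in $V_j$.

We obtain a stable polynomial proportional to the generating polynomial of $S\cap V_j$ under $\lambda*\mu$. So (2) holds with $\alpha=1$ for vectors $a$ supported on one class. The variance of a sum of three terms is at most three times the sum of their variances, which gives (2) with $\alpha=1/3$. ∎

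## 5 Slow mixing for a spin system

Let $h=k/400$, $\gamma=10^{-9}$ and $L=1/\gamma$. Take $k$ divisible enough that all sizes below are integers. For a constant $q$ and some $\tau=e^{\Omega(k)}$, there are words $c_t\in[q]^k$, for $-L\le t\le\tau+1$, such that:

- any $L+2$ consecutive words differ pairwise at every site;
- any two words agree at no more than $k/(40L^2)$ sites;
- one symbol, the *blank*, is never used.

Indeed, let $c_t(i)$ consist of $t\bmod(L+2)$ and an independent uniform element of $[80L^2]$, and apply a Chernoff bound.

At level $t$, site $i$ of $x\in[q]^k$ scores $2$ if $x_i=c_{t+1}(i)$. It scores $0$ if $x_i\in\{c_t(i),\dots,c_{t-L+1}(i)\}$, and $1$ otherwise. Let $\sigma_t(x)$ be the total score, and define
$$\mu(x)\propto e^{-\Phi(x)},\qquad\Phi(x)=\sum_{t=1}^\tau k^{2(\tau+1-t)}\,(h-\sigma_t(x))_+.$$

**Proposition 9.** The distribution $\mu$ is $\alpha_0$-FLC for an absolute constant $\alpha_0>0$.

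The proof is in Section 5.1.

*Proof of Theorem 3.* Let $r\le\gamma k$. The values of $\Phi$ are multiples of $k^2$, and they order the vectors of deficits $(h-\sigma_t)_+$ lexicographically. Up to an error of $q^ke^{-k^2}$ per step, each update minimizes $\Phi$ over its block. The all-blank word has $\Phi=0$, so $\mu(\Phi>0)=o(1)$.

Let $a_s$ count the sites agreeing with $c_s$. Given $t$, let $U_j$ be the set of sites agreeing with none of $c_t,\dots,c_{t-j+1}$. Call $x$ *$t$-ready* if:

1. $\sigma_s\ge h$ for $1\le s<t$;
2. $a_t\ge0.48h$, $a_{t-1}\ge0.47h$ and $a_{t-2}\ge0.46h$;
3. $|U_j|\le\max\{(1-j\gamma)k,\,h/50\}$ for $0\le j\le L$.

A $t$-ready word has $\sigma_t\le2|U_L|\le0.04h$. Start from a word copying each of $c_1,c_0,c_{-1}$ on a third of the sites. This word is $1$-ready.

*Stage $t$* runs from a $t$-ready word until $\sigma_t\ge h$. We show that it ends at a $(t+1)$-ready word with probability $1-e^{-\Omega(k)}$. The theorem follows by a union bound, since every stage takes at least one step and $\Phi>0$ during each stage.

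List the sites in order of first selection after the stage begins, breaking ties randomly. This gives a uniform permutation. By hypergeometric tail bounds, with probability $1-e^{-\Omega(k)}$:

- the first $2h$ sites include at most $0.01h$ from each of three fixed sets of the sizes in condition 2 that witness it;
- the first $h/4$ sites include at least $2\gamma k$ from each $U_j$ with $|U_j|\ge h/100$.

Assume both. Then every word agreeing with the initial one outside the first $2h$ sites has $\sigma_s\ge h$ for all $s\le t-2$. For $s=t-2$, this follows from $\sigma_s\ge2a_{t-1}+a_t$. For smaller $s$, the three witnessing sets contribute at least $1.38h-3L\cdot k/(40L^2)>h$.

Consider a step before the last one, such that at most $2h$ sites have been selected by its end. It maximizes $\sigma_t$ subject to condition 1. Changing a site to $c_{t+1}(i)$ raises $\sigma_t$. The change lowers $\sigma_{t-1}$ only if the site held $c_t(i)$, and then by one. So every updated site receives $c_{t+1}(i)$ or $c_t(i)$. The latter happens only if $\sigma_{t-1}=h$ afterwards, in which case $a_t\le h/2$.

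Consequently, at most $h/2$ selected sites ever agree with $c_t$ before the last step. Fewer than $h/2$ agree with $c_{t+1}$, because $\sigma_t<h$. By induction, fewer than $h$ sites are selected before the last step. The set $R$ of all sites selected in the stage thus has $|R|\le2h$. Also $|R|\ge0.48h$, because each site contributes at most $2$ to $\sigma_t$.

We now check readiness at the end of the stage. Condition 1 is immediate. At most $h/50+r$ sites score $1$ at level $t$, so $a_{t+1}\ge0.48h$. The witnessing sets give the rest of condition 2. The new $U_{j+1}$ lies in the union of $U_j\setminus R$ and the last block. So its size is at most $\max\{|U_j|-\gamma k,\,h/50\}$, which gives condition 3. ∎

### 5.1 Fractional log-concavity of the spin system

**Lemma 10.** For each $d$ there is $K$ with the following property. Let $v_1,\dots,v_d\in\{-2,\dots,2\}^k$. Draw $\xi\in\{\pm1\}^k$ with probability proportional to $F(|\langle v_1,\xi\rangle|,\dots,|\langle v_d,\xi\rangle|)$, where $F>0$ is nonincreasing in each argument. Then $\mathbb E\langle a,\xi\rangle^2\le K\|a\|_2^2$ for all $a$.

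*Proof.* Group the coordinates by the value of $(v_1(i),\dots,v_d(i))$. This gives $p\le5^d$ groups, of sizes $n_j\ge1$. Let $s_j$ be the sum of $\xi$ over group $j$, and let $Q=\sum_js_j^2/n_j$.

Given $s$, the groups are independent and exchangeable. So if $a$ sums to zero on each group, then $\mathbb E\langle a,\xi\rangle^2\le2\|a\|^2$. If $a$ is constant on each group, then $\langle a,\xi\rangle^2\le Q\|a\|^2$. It remains to bound $\mathbb EQ$.

Each $\langle v_t,\xi\rangle$ is an integer linear form in $s$. Fixing the signs of these forms and of the $s_j$ divides $\mathbb R^p$ into closed rational cones. Only finitely many cones can arise for a given $d$. By Gordan's lemma, the integer points of each cone form a finitely generated semigroup.

Write $s=\sum_gb_g\,g$, with integers $b_g\ge0$, in terms of the generators of a cone containing $s$. Put $s'=\sum_g(b_g-2\lfloor b_g/4\rfloor)g$. Then $s'\equiv s\pmod2$, and no form or coordinate grows in absolute value. Also $\|s'-s/2\|_\infty\le C$ for some $C=C(d)$. So $s'$ is attainable, and the map $s\mapsto s'$ is at most $(4C+1)^p$-to-one.

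Let $B_n(u)=\binom n{(n+u)/2}$. For $u\ge2$,
$$\frac{B_n(u-2)}{B_n(u)}=\frac{n+u}{n-u+2}\ge\exp\Big(\frac{u^2-(u-2)^2}{4n}\Big).$$
Since $s_j'^2\le s_j^2/2+2C^2$, we get $\mathbb P[s']\ge\mathbb P[s]\,e^{Q(s)/8-pC^2/2}$. Summing over $s$ gives $\mathbb Ee^{Q/8}\le(4C+1)^pe^{pC^2/2}$. ∎

*Proof of Proposition 9.* Take independent samples $x,x'$ from $\lambda*\mu$. Condition on the unordered pairs $\{x_i,x_i'\}=\{y_i^+,y_i^-\}$. Write $x=y^\xi$ and $x'=y^{-\xi}$, choosing $\xi_i$ uniformly when $x_i=x_i'$. The field cancels, and $\xi$ has probability proportional to $e^{-\Phi(y^\xi)-\Phi(y^{-\xi})}$.

Level $t$ contributes a positive multiple of $(b_t-z)_++(b_t+z)_+$ to $\Phi(y^\xi)+\Phi(y^{-\xi})$. Here $b_t$ is a constant and $z=\langle v_t,\xi\rangle/2$ for some $v_t\in\{-2,\dots,2\}^k$. This contribution is nondecreasing in $|z|$.

If it is not identically zero, some $y^\xi$ scores $0$ at more than $k/2$ sites. Then one of $c_t,\dots,c_{t-L+1}$ agrees with $y^+$ or $y^-$ at $k/(4L)$ sites or more. Fewer than $8L$ codewords agree this often with a given word, since $8L$ of them would cover at least $2k-32L^2\cdot k/(40L^2)>k$ sites. Hence at most $16L^2$ levels contribute.

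Apply Lemma 10 with $d=16L^2$ and $a_i=f_i(y_i^+)-f_i(y_i^-)$, for arbitrary functions $f_i$. This gives
$$\operatorname{Var}\Big[\sum_if_i(x_i)\Big]=\tfrac12\mathbb E\langle a,\xi\rangle^2\le\tfrac K2\,\mathbb E\|a\|^2\le K\sum_i\mathbb Ef_i(x_i)^2,$$
which is (2) with $\alpha_0=1/K$. ∎

## 6 A recursive scan

For $T$ contained in a set of positive probability, let $\mathcal N(T,G)$ consist of the sets $S\supseteq T$ whose gap in the link of $T$ is at most $G$. Put $K=3/\kappa$.

**Lemma 11.** Let $G\ge H$, and suppose $T+a$ is contained in a set of positive probability. Every member of $\mathcal N(T,G)$ is within distance $r_0$ of $\mathcal N(T+a,KG)$. Every member of $\mathcal N(T+a,G)$ is within distance $r_0$ of $\mathcal N(T,KG)$.

*Proof.* Split the link of $T$ into two sides, according to whether a set contains $a$. In either statement, the given set $S$ is within $G$ of the maximum of $w$ on its own side. Either $S$ itself qualifies, or it suffices to find a nearby set within $KG$ of the maximum on the other side.

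Apply a field to $a$ so that the other side's maximum exceeds that of the side of $S$ by exactly $KG$. The gap of $S$ then lies in $[KG,KG+G]$. Since $KG>(G+H)/\kappa$, Lemma 7(ii) provides a set within distance $r_0$ that improves on $S$ by more than $G$. This set must lie on the other side, and its gap is at most $KG$. ∎

*Proof of Theorem 4.* For a set $U$ of slots, define $\mathrm{Scan}(U)$ as follows.

- If $|U|<5r_0$, update $U$.
- Otherwise, choose a uniform $F\subseteq U$ of size $\lfloor|U|/(5r_0)\rfloor$ and run $\mathrm{Scan}(U\setminus F)$ twice, with fresh randomness each time.

Each level multiplies $|U|-5r_0$ by at most $1-1/(5r_0)$. So the depth is at most $5r_0\log k+2$, and the total number $C(U)$ of calls is $O(k^{3.5r_0})$.

The schedule begins with $\lceil\log_2(20k)\rceil$ runs of $\mathrm{Scan}([k])$. Let $G_0=H+\log(20u)$, where $u$ is the number of updates in these runs. By Lemma 7(iii), at a cost of $1/20$ we may condition each update on having gap at most $G_0$ in its link.

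Put $\Lambda=(2K)^k$. Suppose $\mathrm{Scan}(U)$ takes $S$ to $S'$, and let $T$ be the set of elements outside $U$. We claim that for all $G\ge G_0$,
$$\mathbb E\operatorname{dist}\big(S',\mathcal N(T,\Lambda^{2C(U)}G)\big)\le\tfrac12\operatorname{dist}\big(S,\mathcal N(T,G)\big).\tag{5}$$
In the base case the left side is zero. Otherwise, let $S^\circ\in\mathcal N(T,G)$ be nearest to $S$, at distance $e$. Split the elements in the slots $F$ into the set $A$ of those in $S^\circ$ and the set $B$ of the others. Then $r_0\mathbb E|B|\le e/5$.

We have $S^\circ\in\mathcal N(T\cup A,G)$. Applying Lemma 11 to the elements of $B$ in turn shows that $S$ is within $e+r_0|B|$ of $\mathcal N(T\cup A\cup B,\Lambda G)$. By induction, the two recursive calls leave expected distance at most $(e+r_0|B|)/4$ to $\mathcal N(T\cup A\cup B,G')$, where $G'=\Lambda^{2C(U)-1}G$.

By Lemma 11 again, every member of this family is within $r_0|B|$ of $\mathcal N(T\cup A,K^kG')$. Adding $A$ to $T$ lowers the maximum of $w$ by at most $G$, as $S^\circ$ witnesses. So $\mathcal N(T\cup A,K^kG')\subseteq\mathcal N(T,\Lambda G')$. The expected distance is therefore at most $e/4+\frac54r_0\mathbb E|B|\le e/2$, proving (5).

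After all the runs, the expected distance is at most $1/20$. So with probability at least $19/20$, the current set has gap at most $G_*$, where
$$\log G_*=O_\alpha(k^{1+3.5r_0}\log^2k+\log\log n).$$
Finish with $\lceil\kappa^{-1}\log(200(G_*+H))\rceil$ independent uniform blocks of size $r_0$, and apply Lemma 7(i). ∎

## 7 Mixing time for polynomial families

Call $j\ge0$ *occupied* if some $S$ has $\Delta(S)\in[2^j,2^{j+1})$. Let $\omega$ be the number of occupied indices. Theorem 5 follows from the next two lemmas.

**Lemma 12.** If $\mu$ is $\alpha$-FLC and $r\ge r_0$, then $t_{\rm mix}(\mu,r)=O(\kappa^{-1}(\omega+\log(2H)))$.

*Proof.* Let $\rho(S)$ count the occupied $j$ with $2^j\le\Delta(S)$. Suppose $\Delta(S)\ge1000H$, and run a round of $\lceil6/\kappa\rceil$ steps to reach $S'$. Lemma 7(i) shows that $Z=\Delta(S')/\Delta(S)$ has mean at most $1/200$.

The increment $\rho(S')-\rho(S)$ is at most $-1$ when $Z\le1/2$, and at most $2Z$ otherwise. In both cases it is at most $4Z-1$, so its mean is below $-1/2$. Hence the gap falls below $1000H$ within $2\omega$ rounds in expectation. Apply Markov's inequality and then Lemma 7(i). ∎

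**Lemma 13.** Under the hypotheses of Theorem 5, $\omega=O(N^2\log(2Nd))$.

*Proof.* Let $D=(8Nd)^{N+1}$, and suppose $\omega>(N+2)(\log_2D+2)$. Then there are sets $S_1,\dots,S_{N+2}$ whose gaps satisfy $\Delta_1\ge1$ and $\Delta_{j+1}\ge D\Delta_j$. Let $S_0$ maximize $\mu$. For $u\in\{0,\dots,D-1\}^{N+2}$, put
$$P_u=p_{S_0}^{(N+2)D-\|u\|_1}\prod_{j=1}^{N+2}p_{S_j}^{u_j}.$$

Let $Q=(N+2)Dd$. A sum of $P_u$ over any set of indices has degree at most $Q$ and integer coefficients of size at most $2^{2Q}$. There are at most $2^{2(Q+1)^{N+1}}<2^{D^{N+2}}$ such polynomials. So two different sets of indices give the same sum. Subtract them, evaluate at $\theta$, and divide by $p_{S_0}(\theta)^{(N+2)D}$ to obtain
$$\sum_u\epsilon_u\exp\Big(-\sum_ju_j\Delta_j\Big)=0,\qquad\epsilon_u\in\{0,\pm1\}\text{ not all zero}.$$
The growth of the $\Delta_j$ makes any two exponents differ by at least $1$. Since $\sum_{i\ge1}e^{-i}<1$, the largest nonzero term exceeds all the others combined, a contradiction. ∎
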